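\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{The Zero-Shot RL Loss for Auto-Regressive Features,\\
and the Sharp Trade-Off Between Levels and Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-shot reinforcement learning (RL) agent summarizes a reward function
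by a short code, then runs a pretrained policy attached to that code.
Ollivier \cite{Oll25a} computed the expected return of such an agent under a
Gaussian prior on rewards when the code is linear in the reward. He left
open the case of auto-regressive codes, which are computed in several levels
and are nonlinear.

We extend his formula to any number of levels, and we determine how much the
levels can gain. Let $k\leq L\leq d\leq D$. If $L$ levels and $d$ features
are replaced by $k$ levels and $D$ features, the fraction of the optimal
return retained in the worst environment is
\[
\min\Big\{1,\ \frac kL+\sqrt{\frac{k\log(eD/k)}{d}}\Big\}
\]
up to universal constants. The guarantee comes from a compression scheme
that ignores the dynamics, reuses the same policies, and multiplies the loss
by an exact factor.

In particular, the largest possible gain of $d$ auto-regressive features
over the best $d$ linear features is of order $\min\{L,\sqrt{d/\log d}\}$.
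For fixed $L$ and large $d$ it tends to exactly $L$.
\end{abstract}

\section{Introduction}

In zero-shot reinforcement learning, an agent is first trained without
rewards. It then receives a reward function $r$, computes a code
$z=\Phi(r)\in\R^d$, and runs a pretrained policy $\pi_z$. Given a prior
$\beta$ on rewards, the quality of the agent is measured by the
\emph{zero-shot RL loss}
\begin{equation}\label{eq:loss}
\ell_\beta(\Phi,\pi):=-\E_{r\sim\beta}\,\E_{s_0\sim\rho_0}
V_r^{\pi_{\Phi(r)}}(s_0),
\end{equation}
where $V$ is the value function and $\rho_0$ is the law of the initial
state.

The main theorem of \cite{Oll25a} expresses this loss without any sampling
of rewards. It assumes that $\beta$ is Gaussian and that $\Phi$ is
\emph{linear}, as it is for successor features \cite{Bor18} and
forward-backward representations \cite{TO21,TRO23}. The best linear features
under strong policy regularization are identified in \cite{Oll25b}, and some
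limits of low-rank representations are studied in \cite{ZJE26}.

Cetin, Touati and Ollivier \cite{CTO24} proposed a nonlinear alternative,
\emph{auto-regressive features}. The code is computed in levels, and the
features of each level may depend on the values found at the earlier levels.
They prove a universal approximation property for two levels, and report
moderate empirical gains with four or eight levels. Universal approximation
does not say what the levels are worth for a given number of features. The
analysis of the loss \eqref{eq:loss} for these representations under
Gaussian priors is left as future work in \cite[\S4.2]{Oll25a}.

Our results are as follows.
\begin{itemize}
\item We extend the main theorem of \cite{Oll25a} to auto-regressive
representations with any number of levels, for every Gaussian prior
(Theorem~\ref{thm:formula}). This step is short, and rests on a classical
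property of Gaussian conditioning.

\item We show that a representation with $L$ levels and $d$ features can be
compressed into one with $k\leq L$ levels and $D\geq d$ features
(Theorem~\ref{thm:compress}). In every environment and for every family of
policies, the loss is multiplied by the same explicit factor.

\item We show that this factor is optimal up to a universal constant, for
all $k\leq L\leq d\leq D$, even if the new features and policies are
tailored to the environment (Theorem~\ref{thm:sharp} and
Corollary~\ref{cor:tradeoff}). Thus the linear optimum studied in
\cite{Oll25a} can be beaten by a factor of order
$\min\{L,\sqrt{d/\log d}\}$, and never by more.

\item We give two simple environments at the two extremes. In a
deterministic binary tree, exponentially many linear features are needed to
match $d$ auto-regressive ones. In the bandit example of \cite{Oll25a},
levels bring no gain to first order (Proposition~\ref{prop:bandit}).
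\end{itemize}

The proofs are in Appendix~\ref{sec:proofs}.

\section{Setup, Notation, and Auto-Regressive Representations}

\subsection{General Notation}

\paragraph{Environments.} An environment consists of finite sets of states
$S$ and actions $A$, transition probabilities, a discount factor
$\gamma\in(0,1)$, and an initial distribution $\rho_0$. For a reward
$r\colon S\to\R$ and a policy $\pi$, the value function is
$V^\pi_r(s_0)=\E[\sum_{t\geq0}\gamma^tr(s_t)\mid s_0,\pi]$. The occupation
measure of $\pi$ is $d_\pi(s)=(1-\gamma)\sum_{t\geq 0}\gamma^t\Pr(s_t=s)$,
with $s_0\sim\rho_0$. All maps are Borel measurable, and logarithms are
natural.

\paragraph{Gaussian priors.} Let $H=\R^S$ be the space of rewards, equipped
with an inner product $\ip\cdot\cdot_K$. Throughout, the prior is
\[
\beta(r)\propto\exp\big(-\tfrac12\norm r_K^2\big),
\]
so that $r$ is a standard Gaussian vector of $H$. The \emph{white noise
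prior} corresponds to $\norm r^2_K=\E_{s\sim\rho}\,r(s)^2$, for a data
distribution $\rho$ with full support. The Dirichlet prior of \cite{Oll25a}
is another example.

The return of a policy $\pi$ is linear in $r$. We represent it by the vector
$t_\pi\in H$ such that
\begin{equation}\label{eq:tpi}
\ip r{t_\pi}_K=\E_{s_0\sim\rho_0}V_r^\pi(s_0)
=\frac1{1-\gamma}\,\E_{s\sim d_\pi}r(s).
\end{equation}
These vectors form a bounded set. Let $r_z:=\E[r\mid \Phi(r)=z]$ be the
posterior mean reward. As in \cite{Oll25a}, conditioning on $z$ gives
\begin{equation}\label{eq:post}
\ell_\beta(\Phi,\pi)=-\E_z\ip{r_z}{t_{\pi_z}}_K.
\end{equation}

\subsection{Auto-Regressive Representations and Their Optimal Return}

\begin{defi}[Auto-regressive representation \cite{CTO24}]
Split $\{1,\dots,d\}$ into $L$ consecutive, possibly empty blocks, called
\emph{levels}. Let $\phi_1,\dots,\phi_d\colon\R^d\to H$ be features such
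that $\phi_i(z)$ depends only on the coordinates of $z$ in levels strictly
before that of $i$. The code $z=\Phi(r)$ is obtained by solving, one level
after the other,
\begin{equation}\label{eq:code}
z_i=\ip r{\phi_i(z)}_K .
\end{equation}
We write $\phi(s,z)\in\R^d$ for the values of the features at $s$, and
$C(z)$ for their Gram matrix, $C(z)_{ij}=\ip{\phi_i(z)}{\phi_j(z)}_K$. The
representation is \emph{orthonormal} if $C(z)=\Id$ for all $z$.
\end{defi}

Linear representations are the case $L=1$. Every linear form on $H$ can be
written as in \eqref{eq:code}, so using $\E_{s\sim\rho}[r(s)\phi_i(s,z)]$,
as in \cite{CTO24}, defines the same class of representations.

The \emph{optimal zero-shot return} with $L$ levels and $d$ features is
\[
J_{L,d}:=\sup_{\Phi,\pi}\,\big(-\ell_\beta(\Phi,\pi)\big),
\]
where $\Phi$ has at most $L$ levels and at most $d$ features in total, and
$(\pi_z)$ is any family of policies. An agent that ignores the reward has
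expected return $0$. So $J_{L,d}\geq0$ is the benefit of reading the reward,
and ratios of these quantities are meaningful.

In a \emph{randomized} representation, the features and policies may also
depend on a random seed independent of $r$. By conditioning on the seed,
the return of such a representation is still at most $J_{L,d}$.

\section{The Zero-Shot RL Loss Beyond Linear Representations}

\subsection{The Loss is Tractable for Any Number of Levels}

With several levels, the Gram matrix depends on the code, and the code is in
general not Gaussian. Nevertheless, its law and the loss have closed forms.

\begin{thm}[Zero-shot RL loss for auto-regressive representations]
\label{thm:formula}
Let $\Phi$ be an auto-regressive representation whose features are linearly
independent for every $z$. Then $z=\Phi(r)$ has density
\[
p(z)=(2\pi)^{-d/2}\,\big(\det C(z)\big)^{-1/2}
\exp\big(-\tfrac12z^\top C(z)^{-1}z\big).
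\]
It can be sampled by drawing $\xi\sim N(0,\Id)$ and solving $z=\Gamma(z)\xi$
level by level, where $\Gamma(z)$ is the lower Cholesky factor of $C(z)$.

The posterior mean reward is $r_z(s)=\phi(s,z)^\top C(z)^{-1}z$, and
\begin{equation}\label{eq:formula}
\ell_\beta(\Phi,\pi)=-\frac1{1-\gamma}\,\E_{z\sim p}\,\E_{s\sim d_{\pi_z}}\,
\phi(s,z)^\top C(z)^{-1}z .
\end{equation}
Given $\Phi$, the loss is minimized by taking each $\pi_z$ optimal for
$r_z$.

Finally, $z\mapsto\xi=\Gamma(z)^{-1}z$ is a bijection, and $\xi$ is the code
of an orthonormal representation with the same levels.
\end{thm}

For $L=1$ the matrix $C$ is constant. Renaming $C^{-1}z$ as $z$ then gives
the main theorem of \cite{Oll25a}.

\paragraph{Consequence for training.} The obstacle noted in \cite{Oll25a} is
that $C(z)$ seems to require a learned model or a minibatch estimate. By the
last statement of the theorem, one may restrict to orthonormal features at
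no cost in return. For these,
\[
\ell_\beta(\Phi,\pi)=-\frac1{1-\gamma}\,\E_{z\sim N(0,\Id)}\,
\E_{s\sim d_{\pi_z}}\,\phi(s,z)^\top z,
\]
and the law of $z$ no longer depends on the features. For white noise, the
violation of the constraint is
\[
\E_z\norm{C(z)-\Id}_{\mathrm{Frobenius}}^2
=d+\E_z\,\E_{s,s'\sim\rho}\Big[\big(\phi(s,z)^\top\phi(s',z)\big)^2
-2\,|\phi(s,z)|^2\Big].
\]
This is the orthonormalization penalty of \cite{TRO23,Oll25a} with $z$ as an
extra input. Two independent states per value of $z$ give an unbiased
estimate of it.

\subsection{Compressing Levels Rescales the Loss Exactly}

We now compare representations with different numbers of levels. For
integers $1\leq k\leq L\leq d\leq D$, set
\begin{equation}\label{eq:delta}
\delta:=\sqrt{\frac{k\log(eD/k)}{d}} .
\end{equation}

\begin{thm}[Compression of levels]\label{thm:compress}
Let $c=1/15000$ and
\[
\eps:=\max\big\{k/L,\ c\min(1,\delta)\big\}.
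\]
Let $\Phi$ be any auto-regressive representation with $L$ levels and $d$
features. There is a randomized representation with at most $k$ levels and
at most $D$ features, and a function $\tilde z$ of its code and seed, such
that $\tilde z$ has the same law as $\Phi(r)$ and
\begin{equation}\label{eq:shrink}
\E[r\mid\tilde z]=\eps\,r_{\tilde z}.
\end{equation}
Here $z\mapsto r_z$ is the posterior mean for $\Phi$. The construction uses
only $\Phi$ and the prior.

Consequently, in every environment and for every family of policies, the
agent that runs $\pi_{\tilde z}$ has loss exactly
$\eps\,\ell_\beta(\Phi,\pi)$. In particular,
\[
J_{k,D}\geq\eps\,J_{L,d}.
\]
\end{thm}

The factor $k/L$ is obtained by computing $k$ randomly chosen levels and
filling the others with noise. The factor $c\min(1,\delta)$ is the main
point. We cut the $d$ features into $k$ blocks. For each block, we guess
many possible values of the code, test all guesses against the true reward
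at once, and keep one by rejection sampling.

Two difficulties arise. First, the rejected guesses must not bias the part
of the reward that later blocks will use. For this, the acceptance
probability is made exactly the same for every reward. Second, testing one
guess in full takes $d/k$ features, which is the whole budget of a level
when $D=d$. We therefore use a cheaper test that keeps the first property.

\paragraph{Relationship with earlier work on adaptivity.} The conditioning
argument behind Theorem~\ref{thm:formula} is standard in information-based
complexity \cite{TWW88}. There it is used to show that choosing a fixed
number of linear measurements adaptively does not reduce the average error
for linear problems under a Gaussian prior; see also \cite{LY89}. That
conclusion fails for the zero-shot loss, as the next section shows.

Running an adaptive strategy on independently resampled data is a familiar
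device in stochastic probing \cite{GNS17}, and it underlies the factor
$k/L$. The second construction is closest to the work of Braverman and Mao
\cite{BM15}. They simulate $T$ rounds over a binary channel of bias $\eps$
with feedback by $O(\eps^2T)$ noiseless rounds on average. The idea of
sampling a weakly informative block of rounds all at once comes from there,
and simulation of a channel by rejection sampling appears in \cite{HJMR10}.
Our setting requires a fixed budget of linear measurements, the identity
\eqref{eq:shrink} for unbounded codes, and the gain $\log(eD/k)$ down to
$D=d$.

\subsection{The Compression Factor is Optimal}

\begin{thm}[Environments in which levels are necessary]\label{thm:sharp}
Let $1\leq L\leq d$.
\begin{enumerate}
\item For every large enough finite set $S$, every Gaussian prior on $\R^S$
and every $\gamma\in(0,1)$, there is an environment on $S$ with $J_{L,d}>0$
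and
\[
J_{k,D}\leq\Big(\frac kL+36\,\delta\Big)J_{L,d}
\qquad\text{for all }k\leq L\text{ and }D\geq d.
\]
\item Consider the deterministic environment in which the agent starts at
the root of a complete binary tree of depth $d$, chooses a child at each
step, and moves from the leaves to one absorbing state. Take white noise
with uniform $\rho$, and $\gamma\geq1-\frac1{2d}$. Then $J_{d,d}>0$ and
\[
J_{k,D}\leq75\,\delta\,J_{d,d}
\qquad\text{for all }k\leq d\leq D.
\]
\end{enumerate}
\end{thm}

Both constructions use sums along root-to-leaf paths in a tree. Such trees
give lower bounds on adaptivity gaps in stochastic probing \cite{GNS17}, and
the separation between levels is in the spirit of pointer chasing
\cite{NW93}. The difficulty here is that a feature is an arbitrary linear
form, which may involve all nodes of the tree.

Together, the two theorems determine the trade-off.

\begin{cor}[Sharp trade-off between levels and features]\label{cor:tradeoff}
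For all $1\leq k\leq L\leq d\leq D$,
\[
\max\Big\{\frac kL,\ c\min(1,\delta)\Big\}
\ \leq\ \inf\frac{J_{k,D}}{J_{L,d}}\ \leq\
\min\Big\{1,\ \frac kL+36\,\delta\Big\},
\]
where the infimum is over all environments and Gaussian priors with
$J_{L,d}>0$. So this infimum is within universal constants of
$\min\{1,k/L+\delta\}$. The same holds if $\gamma$ is fixed and the prior is
restricted to white noise.
\end{cor}

\section{Discussion}

\subsection{When Do Levels Help?}

\paragraph{The gain over linear features.} Taking $k=1$ and $D=d$ in
Corollary~\ref{cor:tradeoff} gives
\[
\sup\frac{J_{L,d}}{J_{1,d}}
=\Theta\Big(\min\Big\{L,\sqrt{\frac d{\log(ed)}}\Big\}\Big).
\]
If $k$ and $L$ are fixed, $d\to\infty$ and $\log D=o(d)$, then $\delta\to0$,
and $\sup J_{L,d}/J_{k,D}$ tends to exactly $L/k$. For instance, two levels
can at most double the return of linear features, and they can nearly double
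it. A third level can multiply the return by nearly $3/2$, although two
levels already have the universal approximation property.

\paragraph{Features are a poor substitute for levels.} Suppose that $k$
levels and $D\geq d$ features must retain a fraction $a\geq2k/L$ of
$J_{L,d}$ in every environment. Then
$\log(eD/k)\geq(a/72)^2\,d/k$. Conversely, $D\geq ke^{d/k}$ features always
retain the fraction $c$. In the binary tree, matching $d$ auto-regressive
features takes $e^{\Omega(d)}$ linear features.

\paragraph{The bandit case.} Levels do not always help. Ollivier
\cite[\S4.1]{Oll25a} considers an environment in which any state can be
reached in one step, and finds that the best single feature is supported on
two states. Narrow features remain optimal to first order for large $d$,
even among auto-regressive ones.

\begin{prop}[Levels do not help in the bandit case]\label{prop:bandit}
Suppose the agent can move from any state to any state in one step. Take
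white noise with uniform $\rho$. Then $J_{d,d}\leq(1+o(1))J_{1,d}$ as
$d\to\infty$, uniformly in $\#S\geq d$. Reading the reward at $d$ fixed
states achieves $(1-o(1))J_{d,d}$.
\end{prop}

\subsection{Limitations and Future Directions}

The trade-off is proved for centered Gaussian priors and for $D\geq d$. We
have not determined it for $D<d$, nor for sparse priors. The constants are
not optimized. The compression scheme is only claimed to be economical in
levels and features, not in computation.

The environments of Theorem~\ref{thm:sharp} have exponentially many states
in $d$. It would be useful to know which properties of a given environment
govern the gain from levels. We have not tested the objective
\eqref{eq:formula} experimentally.

\section{Conclusions}

Under a Gaussian prior, the zero-shot RL loss has a closed form for all
auto-regressive representations with independent features, of which linear
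representations are the one-level case. The largest gain from additional
levels is now known up to constants, and asymptotically exactly when the
number of levels is fixed. In the worst case, compensating for missing
levels takes exponentially many features.

\appendix

\section{Proofs}\label{sec:proofs}

We drop the subscript $K$ from inner products and norms. The letter $G$
denotes a scalar standard Gaussian variable.

\subsection{The Loss Formula}

\begin{lem}[Gaussian conditioning; classical]\label{lem:cond}
Let $r$ be a standard Gaussian vector in a Euclidean space. Let
$u_1,\dots,u_d$ be orthonormal auto-regressive features, with code $\xi$.
Then $\xi\sim N(0,\Id)$. Given $\xi_1,\dots,\xi_i$, the vector
$r-\sum_{j\leq i}\xi_ju_j$ is standard Gaussian on the orthogonal complement
of $u_1,\dots,u_i$. In particular $r_\xi=\sum_i\xi_iu_i(\xi)$.
\end{lem}

\begin{proof}
We use induction on $i$; the case $i=0$ is the assumption. Given
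$\xi_1,\dots,\xi_i$, the feature $u_{i+1}$ is a known unit vector in the
complement. So $\xi_{i+1}$ is one coordinate of a standard Gaussian vector
on that complement. Its conditional law is $N(0,1)$, and it is conditionally
independent of the remaining component.
\end{proof}

\paragraph{Reduction to orthonormal features.} Let $\phi$ be any
auto-regressive features. We define $u_i$, $\Gamma_{ij}$ and $z_i$ as
functions of $\xi\in\R^d$, by induction on $i$. Suppose each $z_j$ with
$j<i$ is defined as a function of $\xi_1,\dots,\xi_j$. Then $\phi_i(z)$ is a
function of the levels of $\xi$ before that of $i$. A Gram--Schmidt step
gives a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$, and
coefficients with $\Gamma_{ii}\geq0$, such that
\begin{equation}\label{eq:gs}
\phi_i=\sum_{j\leq i}\Gamma_{ij}u_j.
\qquad\text{We set}\qquad
z_i:=\sum_{j\leq i}\Gamma_{ij}\xi_j .
\end{equation}
If $\Gamma_{ii}=0$, we take for $u_i$ the normalized first nonzero
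projection of a fixed basis onto the complement of $u_1,\dots,u_{i-1}$. This
needs $d\leq\dim H$. If that fails, we first append to $r$ independent
Gaussian coordinates, which play no role in returns and count as a seed.

The $u_i$ are orthonormal auto-regressive features with the same levels as
$\phi$. When $\xi$ is their code, \eqref{eq:gs} shows that $z=\Phi(r)$. Thus
\emph{every code is a function of an orthonormal code with the same levels
and the same number of features}.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By linear independence, $\Gamma_{ii}>0$, and $C=\Gamma\Gamma^\top$ by
\eqref{eq:gs}. Row $i$ of $\Gamma$ depends only on earlier levels. So the
triangular system $z=\Gamma\xi$ can be solved in either direction, and
$z_1,\dots,z_i$ carry the same information as $\xi_1,\dots,\xi_i$.

By Lemma~\ref{lem:cond}, $\xi\sim N(0,\Id)$. Hence the conditional density
of $z_i$ given $z_1,\dots,z_{i-1}$ is
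$(2\pi)^{-1/2}\Gamma_{ii}^{-1}e^{-\xi_i^2/2}$. The product of these
densities is $p(z)$, because $\prod_i\Gamma_{ii}=(\det C)^{1/2}$ and
$|\xi|^2=z^\top C^{-1}z$. The same lemma gives
\[
r_z(s)=\big(\Gamma^{-1}\phi(s,z)\big)^\top\Gamma^{-1}z
=\phi(s,z)^\top C(z)^{-1}z.
\]
Formula \eqref{eq:formula} and the statement on policies follow from
\eqref{eq:tpi} and \eqref{eq:post}.
\end{proof}

\subsection{Simulating Many Levels with One}

Fix integers $N\geq m\geq1$. For $x\in\R^m$, write
$x_{<i}=(x_1,\dots,x_{i-1})$.

\begin{defi}\label{def:ach}
A map $h\colon\R^m\to\R^m$ is \emph{achievable with $N$ features} if the
following holds. Let $r$ be a standard Gaussian vector in any Euclidean
space, and let $u_i=u_i(x_{<i})$, $1\leq i\leq m$, be any vectors of that
space that are orthonormal for every $x$. Then there is a randomized
procedure that evaluates at most $N$ linear forms of $r$, all chosen from
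the seed alone, and outputs $x\in\R^m$ such that, with
$y_i:=\ip r{u_i(x_{<i})}$:
\begin{itemize}
\item[(a)] $x\sim N(0,\Id)$;
\item[(b)] given $(x,y)$, the vector $r-\sum_iy_iu_i$ is standard Gaussian
on the orthogonal complement of $u_1,\dots,u_m$;
\item[(c)] $\E[y\mid x]=h(x)$.
\end{itemize}
\end{defi}

The map $0$ is achievable, by drawing $x$ from the seed. The achievable maps
form a convex set. Indeed, if a coin chooses between two procedures, then
(a) and (b) are preserved, and the coin is independent of $x$ by (a).

\begin{lem}[Rejection sampling]\label{lem:reject}
Let $x,y\sim N(0,\Id_m)$ and a finitely valued variable $\iota$ be
independent. Let $F(x,\iota,y)\geq0$ and $M(x)>0$ satisfy:
\begin{itemize}
\item[(i)] $\E_{x,\iota}F(x,\iota,y(x))=1$ for every map $y(\cdot)$ whose
$i$-th coordinate depends only on $x_{<i}$;
\item[(ii)] for every $x$, $\E_{\iota,y}F=1$ and $\E_{\iota,y}[yF]=h(x)$;
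\item[(iii)] $F(x,\iota,y)\leq M(x)$, and $\bar M:=\E_xM(x)<\infty$;
\item[(iv)] given $(x,\iota)$, the value of $F$ can be computed from $n$
linear forms of $y$.
\end{itemize}
Then for every integer $B\geq1$, the map $\frac{B}{B+\bar M}\,h$ is
achievable with $Bn$ features.
\end{lem}

\begin{proof}
Draw $B$ independent proposals $(x,\iota)$, from the law with density
$M(x)/\bar M$ with respect to the law in the statement. For each proposal,
let $y_i(x)=\ip r{u_i(x_{<i})}$. By (iv), $F(x,\iota,y(x))$ can be computed
from $n$ linear forms of $r$ that depend only on the proposal. Accept each
proposal independently with probability $F/M(x)$. Output the first accepted
$x$, or a fresh standard Gaussian vector if all proposals are rejected.

By (i), for every fixed $r$, each proposal is accepted with probability
$1/\bar M$. So some proposal is accepted with probability
\[
p=1-(1-1/\bar M)^B\geq1-e^{-B/\bar M}\geq\frac B{B+\bar M},
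\]
which does not depend on $r$. The joint density of $r$ and the output $x$,
with respect to the product of the standard Gaussian laws, is therefore
\[
1-p+p\,\E_\iota F(x,\iota,y(x)).
\]
Fix $x$. Under the standard Gaussian law of $r$, the vector $y(x)$ and the
component of $r$ orthogonal to the $u_i$ are independent standard Gaussians.
The density above involves only the first of them, which gives (b). By (ii),
it integrates to $1$ over $r$, which gives (a), and $\E[y\mid x]=p\,h(x)$.
We conclude by convexity.
\end{proof}

We build two functions $F$: one for the moderate coordinates of $x$, and one
for the large coordinates.

\begin{lem}[Moderate coordinates]\label{lem:moderate}
Let $q\geq1$ be an integer with $q^2\leq m$. Let $R>0$ and $0<\eta\leq1/12$
satisfy $9\eta q^{5/2}R\leq1$. Then (i)--(iv) can be satisfied with
\[
h(x)_i=\eta\,x_i\1_{|x_i|\leq R},\qquad
n\leq\min(m,4m/q),\qquad
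\bar M\leq4e^{72\eta^2m}.
\]
\end{lem}

\begin{proof}
Put $b_i=x_i\1_{|x_i|\leq R}$. Let $\kappa$ be the map that clips a real
number to $[-\sqrt q,\sqrt q]$. Gaussian integration by parts gives
\[
\alpha:=\E[G\kappa(G)]=\Pr(|G|\leq\sqrt q)\geq2/3.
\]
Since $|v-\kappa(v)|\leq v^2/(4\sqrt q)$ and $\E G^4=3$, we also have
\begin{equation}\label{eq:clip}
\norm{G-\kappa(G)}_{L^2}\leq\frac1{2\sqrt q}.
\end{equation}

\emph{A cheap estimate of $\sum b_i\kappa(y_i)$.} Split $\{1,\dots,m\}$ into
consecutive \emph{chunks} $I_1,I_2,\dots$ of $q^2$ indices. Split each chunk
into $q$ \emph{rows} of $q$ indices. In the last chunk, rows may be shorter
or empty. For a row $a$, let $\nu_a=(\sum_{i\in a}b_i^2)^{1/2}$ and
\[
U_a=\nu_a\,\kappa\Big(\frac1{\nu_a}\sum_{i\in a}b_iy_i\Big),\qquad
W_a=\sum_{i\in a}b_i\kappa(y_i),
\]
with $U_a=0$ if $\nu_a=0$. Let $\iota_j$ be a uniform row of $I_j$,
independently for each $j$, and let $\iota=(\iota_j)_j$. Using $U_a$ as a
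control variate for $W_a$, define
\[
Y_j=\sum_{a\text{ row of }I_j}U_a+q\,(W_{\iota_j}-U_{\iota_j}).
\]
Each $Y_j$ needs at most $2q$ linear forms of $y$, and there are at most
$2m/q^2$ chunks. So all the $Y_j$ can be computed from at most
$\min(m,4m/q)$ forms.

We have $|U_a|\leq qR$ and $|W_a|\leq q^{3/2}R$. Hence, for all $x$ and $y$,
\begin{equation}\label{eq:Y}
|Y_j|\leq3q^{5/2}R\leq\frac1{3\eta},\qquad
\E_{\iota_j}Y_j=\sum_{i\in I_j}b_i\kappa(y_i).
\end{equation}

Now fix $x$, let $y$ be standard Gaussian, and put
$s_j=\sum_{i\in I_j}b_i^2$. The $Y_j$ are independent and centered. The
$U_a$ are independent and centered, with variances at most $\nu_a^2$, so
their sum over $I_j$ has second moment at most $s_j$. By \eqref{eq:clip},
both $U_a$ and $W_a$ are within $\nu_a/(2\sqrt q)$ of $\sum_{i\in a}b_iy_i$
in $L^2$. Thus
\[
\E\big[q^2(W_{\iota_j}-U_{\iota_j})^2\big]
\leq q^2\cdot\frac1q\sum_{a\text{ row of }I_j}\frac{\nu_a^2}q=s_j .
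\]
Together with \eqref{eq:Y}, this gives
\begin{equation}\label{eq:Y2}
\E_{\iota,y}Y_j^2\leq4s_j,\qquad
\E_{\iota,y}[y_iY_j]=\alpha b_i\quad(i\in I_j).
\end{equation}

\emph{Definition of $F$.} Let $\Lambda=2\exp(36\eta^2|x|^2)$ and $F_0=1$.
Define recursively
\begin{gather*}
\omega_j=\E_{\iota,y}\big[F_{j-1}\1_{F_{j-1}\leq\Lambda}\big],\qquad
\theta_j=\frac\eta{\alpha\omega_j},\\
F_j=F_{j-1}+\theta_jF_{j-1}\1_{F_{j-1}\leq\Lambda}\,Y_j .
\end{gather*}
The numbers $\omega_j$ and $\theta_j$ depend only on $x$. Let $F$ be the
last of the $F_j$. Then (iv) holds.

We check by induction that $\omega_j\geq1/2$, so that $0<\theta_j\leq3\eta$.
Assume this for all indices below $j$. By \eqref{eq:Y}, each step so far
multiplies by a number in $[0,2]$, so $F_{j-1}\geq0$. The $Y$'s are
independent and centered, so $\E_{\iota,y}F_{j-1}=1$, and by \eqref{eq:Y2},
\[
\E_{\iota,y}F_{j-1}^2\leq\prod_{j'<j}(1+36\eta^2s_{j'})\leq\Lambda/2.
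\]
Therefore $\omega_j\geq1-\E_{\iota,y}F_{j-1}^2/\Lambda\geq1/2$.

\emph{Property (iii).} The sequence $F_j$ at most doubles at each step, and
it is constant once it exceeds $\Lambda$. So $0\leq F\leq M(x):=2\Lambda$.
Since $72\eta^2\leq1/2$,
\[
\bar M=4(1-72\eta^2)^{-m/2}\leq4e^{72\eta^2m}.
\]

\emph{Property (ii).} As above, $\E_{\iota,y}F=1$. Let $i\in I_j$, and
expand $F=1+\sum_{j'}(F_{j'}-F_{j'-1})$ in $\E_{\iota,y}[y_iF]$. The
constant and the terms with $j'<j$ contribute $0$, because $y_i$ is centered
and independent of them. The terms with $j'>j$ contribute $0$, because
$Y_{j'}$ is centered and independent of $(y_i,F_{j'-1})$. The remaining term
is $\theta_j\omega_j\alpha b_i=\eta b_i$.

\emph{Property (i).} Substitute $y_i=y_i(x_{<i})$, let $x$ be standard
Gaussian, and condition on all the absolute values $|x_1|,\dots,|x_m|$. Then
$\Lambda$ is constant, and the signs of the $x_i$ are independent and
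uniform. The variables $F_{j-1}$ and $\theta_j$ depend only on the signs and
the chosen rows in the chunks before $I_j$. Condition on these as well. By
\eqref{eq:Y}, the conditional mean of $Y_j$ is that of
$\sum_{i\in I_j}b_i\kappa(y_i(x_{<i}))$. This is zero, because the sign of
$x_i$ is independent of $x_{<i}$. So each increment $F_j-F_{j-1}$ has mean
zero, and $\E_{x,\iota}F=1$.
\end{proof}

\begin{lem}[Large coordinates]\label{lem:large}
Let $R\geq3$. Then (i)--(iv) can be satisfied with
\[
h(x)_i=\tfrac14\,x_i\1_{|x_i|>R},\qquad n=m,\qquad
\bar M\leq\exp\big(me^{-R^2/3}\big).
\]
\end{lem}

\begin{proof}
For $|v|>R$, let $f_v$ be the density, with respect to $N(0,1)$, of the
uniform law on the interval between $0$ and $v/2$. Then
$f_v\leq a(v):=2\sqrt{2\pi}\,e^{v^2/8}/|v|$, and
\[
\zeta:=\E\big[\1_{|G|>R}\,a(G)\big]
=4\int_R^\infty\frac{e^{-3v^2/8}}v\,dv
\leq\frac{16}{3R^2}\,e^{-3R^2/8}\leq e^{-R^2/3}.
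\]
The function $g(t):=\E[\1_{|G|>R}f_G(t)]$ is even and satisfies
$0\leq g\leq\zeta\leq1$. Its Gaussian mean is $p:=\Pr(|G|>R)$. For
$|v|\leq R$, set $f_v=(1-g)/(1-p)$ and $a(v)=1/(1-p)$. Then
$0\leq f_v\leq a(v)$ for all $v$, and $\E a(G)=1+\zeta$. For all real $t$
and $v$,
\[
\E f_G(t)=1,\qquad \E f_v(G)=1,\qquad \E[Gf_v(G)]=\tfrac14v\1_{|v|>R}.
\]
Take $F=\prod_if_{x_i}(y_i)$ and $M=\prod_ia(x_i)$, with constant $\iota$.
Property (i) follows by integrating over $x_m,x_{m-1},\dots,x_1$ in this
order. Properties (ii) and (iv) are immediate, and
$\bar M=(1+\zeta)^m\leq e^{m\zeta}$.
\end{proof}

\begin{prop}[One level]\label{prop:onelevel}
Let $N\geq m\geq1$. The map $x\mapsto ax$ is achievable with $N$ features
whenever
\[
0\leq a\leq\frac1{6000}\min\Big\{1,\sqrt{\frac{\log(eN)}m}\Big\}.
\]
\end{prop}

\begin{proof}
Let $\lambda=\min(m,\log(eN))$ and $\tau=m/\lambda\geq1$. Since
$N\geq e^{\lambda-1}$ and $\lambda\leq e^{\lambda/2}$,
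\begin{equation}\label{eq:Ntau}
N\tau/m=N/\lambda\geq e^{\lambda/2-1}.
\end{equation}
Choose
\[
\eta=\frac{1}{40\sqrt\tau},\qquad q=\lfloor\tau^{1/10}\rfloor,\qquad
R=3\tau^{1/4}.
\]
These satisfy the assumptions of Lemmas~\ref{lem:moderate}
and~\ref{lem:large}. In each case we apply Lemma~\ref{lem:reject} with
$B=\lfloor N/n\rfloor$. As $n\leq m\leq N$, we have $B\geq N/(2n)$.

For the moderate coordinates, $\bar M\leq4e^{\lambda/20}$. Using
$q\geq\tau^{1/10}/2$, $N/m\geq1$ and \eqref{eq:Ntau},
\[
B\geq\frac{Nq}{8m}\geq\frac1{16}\Big(\frac{N\tau}m\Big)^{1/10}
\geq\frac{e^{\lambda/20}}{18}\geq\frac{\bar M}{72}.
\]
So the map $\big(\frac\eta{73}x_i\1_{|x_i|\leq R}\big)_i$ is achievable with
$N$ features.

For the large coordinates, $\bar M\leq e^{\lambda\sigma}$ with
$\sigma=\tau e^{-3\sqrt\tau}$. We have
$\sigma\leq\sigma\tau\leq\sup_{s\geq 0}s^4e^{-3s}<1/10$. Using $N/m\geq1$,
\eqref{eq:Ntau} and $\log(e\tau)\leq\tau$,
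\[
2B\geq\frac Nm\geq\Big(\frac Nm\Big)^{2\sigma}
\geq e^{\lambda\sigma}(e\tau)^{-2\sigma}
\geq\bar Me^{-2\sigma\tau}\geq\frac{\bar M}2.
\]
So the map $\big(\frac1{20}x_i\1_{|x_i|>R}\big)_i$ is achievable with $N$
features. By convexity, we may lower its coefficient to $\eta/73$.

The average of the two maps is $x\mapsto\eta x/146=x/(5840\sqrt\tau)$. Any
smaller nonnegative multiple of $x$ is achievable by convexity.
\end{proof}

\subsection{The Compression Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
It suffices to treat orthonormal features $u_i$, with code $\xi$. Indeed, a
general code is a function of such a $\xi$. We apply the same function to
the compressed code, and \eqref{eq:shrink} is preserved by the tower
property. So we must produce $\tilde\xi\sim N(0,\Id)$ with
\begin{equation}\label{eq:goal}
\E[r\mid\tilde\xi]=\eps\sum_i\tilde\xi_iu_i(\tilde\xi).
\end{equation}

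\emph{The case $\eps=k/L$.} Choose a uniformly random set $\mathcal J$ of
$k$ levels. Go through the $L$ levels in order. In the levels of
$\mathcal J$, set $\tilde\xi_i=\ip r{u_i(\tilde\xi)}$. In the other levels,
set $\tilde\xi_i=w_i$, where $w\sim N(0,\Id_d)$ is part of the seed. This
uses $k$ levels and at most $d$ features.

Given $\mathcal J$, this is an orthonormal representation of the standard
Gaussian vector $(r,w)$. By Lemma~\ref{lem:cond}, $\tilde\xi\sim N(0,\Id)$
whatever $\mathcal J$ is, so $\tilde\xi$ and $\mathcal J$ are independent.
By the same lemma, $\E[r\mid\tilde\xi,\mathcal J]$ is the sum of
$\tilde\xi_iu_i(\tilde\xi)$ over the levels of $\mathcal J$. Averaging over
$\mathcal J$ gives \eqref{eq:goal}.

\emph{The case $\eps=c\min(1,\delta)$.} Here we only use that $u_i$ depends
on $\xi_{<i}$. Split $\{1,\dots,d\}$ into $k$ consecutive blocks of sizes
$m_j\in\{\lfloor d/k\rfloor,\lceil d/k\rceil\}$, and put
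$N_j=m_j\lfloor D/d\rfloor$. Then
\[
\sum_jN_j\leq D,\qquad N_j\geq m_j,\qquad N_j\geq\frac D{4k},\qquad
m_j\leq\frac{2d}k .
\]
Hence $\log(eD/k)\leq\log(4eN_j)\leq3\log(eN_j)$, and so
$\log(eN_j)/m_j\geq\delta^2/6$. Since $6000\sqrt6<15000$,
Proposition~\ref{prop:onelevel} shows that $x\mapsto\eps x$ is achievable on
$\R^{m_j}$ with $N_j$ features.

We now argue by induction on the number of blocks, using one level per
block. With no blocks, \eqref{eq:goal} reads $\E r=0$. Otherwise, run the
procedure of Definition~\ref{def:ach} on the first block. Let $x$ be its
output, and write
\[
r=\sum_{i\leq m_1}y_iu_i+r',
\]
where $r'$ lies in the orthogonal complement $H'$ of $u_1,\dots,u_{m_1}$. By
(b), given $x$, the vector $r'$ is standard Gaussian on $H'$ and independent
of $y$.

The remaining features $u_i(x,\cdot)$ lie in $H'$. Apply the induction
hypothesis to them and to $r'$, with a fresh seed. This is allowed because
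$\ip{r'}v=\ip rv$ for all $v\in H'$. Call the output $x'$, and set
$\tilde\xi=(x,x')$. Given $x$, the vector $x'$ is standard Gaussian and
independent of $y$. Thus $\tilde\xi\sim N(0,\Id)$ and
$\E[y\mid\tilde\xi]=\E[y\mid x]=\eps x$. By induction,
$\E[r'\mid\tilde\xi]=\eps\sum_{i>m_1}\tilde\xi_iu_i$. Adding the two
contributions proves \eqref{eq:goal}.

Finally, \eqref{eq:shrink} and \eqref{eq:post} give
\[
-\E\ip r{t_{\pi_{\tilde z}}}
=-\eps\,\E\ip{r_{\tilde z}}{t_{\pi_{\tilde z}}}
=\eps\,\ell_\beta(\Phi,\pi).
\]
The return of the randomized representation is at most $J_{k,D}$. Taking the
supremum over $\Phi$ and $\pi$ gives $J_{k,D}\geq\eps J_{L,d}$.
\end{proof}

\subsection{Optimality}

Consider a finite rooted tree with all leaves at depth $L$. To each internal
node $v$, attach a subspace $H_v$ of a Euclidean space $H$. These subspaces
are pairwise orthogonal, and $\Pi_v$ is the projector onto $H_v$. Each edge
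from $v$ to a child carries a vector of $H_v$ of norm at most $1$; let $E_v$
be the set of these vectors. Let $t_v$ be the sum of the edge vectors from
the root to $v$. For $r$ standard Gaussian in $H$, set
\[
T=\{t_v:v\text{ a leaf}\},\qquad
w=\max_{v\text{ internal}}\ \E\max_{e\in E_v}\ip re .
\]

\begin{prop}[Few levels on a deep tree]\label{prop:tree}
Let $1\leq k\leq L\leq D$. For every orthonormal representation with at most
$k$ levels and at most $D$ features,
\[
\E\max_{t\in T}\ip{r_\xi}t\leq kw+20\sqrt{Lk\log(eD/k)} .
\]
\end{prop}

We use Gaussian concentration in the following form
\cite[Theorem~5.5]{BLM13}: if $g$ is a standard Gaussian vector and $f$ is
$\sigma$-Lipschitz, then
$\E e^{\lambda(f(g)-\E f(g))}\leq e^{\lambda^2\sigma^2/2}$ for all real
$\lambda$.

\begin{proof}
Let $N=D/k\geq1$. For $1\leq j\leq k$, let $P_j$ be the projector onto the
span of the features of level $j$, and let $g_j=P_jr$. Let $\mathcal F_j$ be
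generated by the first $j$ levels of $\xi$. The $P_j$ have pairwise
orthogonal ranges, and $P_j$ is $\mathcal F_{j-1}$-measurable. By
Lemma~\ref{lem:cond}, given $\mathcal F_{j-1}$, the vector $g_j$ is standard
Gaussian on the range of $P_j$, and $r_\xi=\sum_jg_j$.

Put $n_j=\max(1,\rank P_j)$, so that $\sum_jn_j\leq2D$. For an internal node
$v$, let $\mu_j(v)=\Tr(P_j\Pi_v)\geq0$. Then
\[
\sum_v\mu_j(v)\leq n_j,\qquad
\norm{P_je}^2\leq\mu_j(v)\quad\text{for }e\in E_v.
\]

\emph{Step 1: an exponential sum.} For internal nodes $v,v'$, define
\begin{gather*}
Z_j(v)=\max_{e\in E_v}\ip{g_j}{t_v+e},\qquad
\sigma_j(v)=\norm{P_jt_v}+1,\\
p_j(v,v')=\frac12\1_{v=v'}+\frac{\mu_j(v')}{2n_j}.
\end{gather*}
Both $\sigma_j$ and $p_j$ are $\mathcal F_{j-1}$-measurable, and
$\sum_{v'}p_j(v,v')\leq1$.

Given $\mathcal F_{j-1}$, the variable $Z_j(v)$ is a
$\sigma_j(v)$-Lipschitz function of $g_j$. Its conditional mean is at most
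$w$. Indeed, $\ip{g_j}{t_v}$ is centered, and by Jensen's inequality,
completing $g_j$ to a standard Gaussian vector of $H$ can only increase the
mean of $\max_e\ip{g_j}e$. So for $\lambda>0$,
\[
\E\big[e^{\lambda(Z_j(v)-w)-\lambda^2\sigma_j(v)^2/2}
\,\big|\,\mathcal F_{j-1}\big]\leq1 .
\]
Let $v_0$ be the root. Summing over all sequences of internal nodes, set
\[
X=\sum_{v_1,\dots,v_k}\ \prod_{j=1}^kp_j(v_{j-1},v_j)\,
e^{\lambda(Z_j(v_j)-w)-\lambda^2\sigma_j(v_j)^2/2}.
\]
Conditioning successively on $\mathcal F_{k-1},\dots,\mathcal F_0$ gives
$\E X\leq1$. Hence $\E\log X\leq0$.

\emph{Step 2: describing a path by $k$ nodes.} This step holds for each
outcome of $r$. Fix $t\in T$. Let $a_0,\dots,a_{L-1}$ be the internal nodes
on its path, and write $t=\sum_{i<L}e_i$ with $e_i\in E_{a_i}$. Set $i_0=0$.
For $j\geq1$, let $i_j$ be the largest $i$ such that $i_{j-1}<i<L$ and
\[
\mu_j(a_i)\geq\frac1{N(i-i_{j-1})^4}.
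\]
If there is no such $i$, let $i_j=i_{j-1}$. Put $v_j=a_{i_j}$. By
maximality,
\[
\Big\lVert P_j\sum_{i>i_j}e_i\Big\rVert
\leq\sum_{i>i_j}\frac1{\sqrt N\,(i-i_{j-1})^2}\leq\frac2{\sqrt N}.
\]
Since $t=t_{v_j}+e_{i_j}+\sum_{i>i_j}e_i$, it follows that
\begin{equation}\label{eq:Zbound}
\ip{g_j}t\leq Z_j(v_j)+\frac{2\norm{g_j}}{\sqrt N},\qquad
\sigma_j(v_j)\leq\norm{P_jt}+4 .
\end{equation}
We have $\sum_j\norm{P_jt}^2\leq\norm t^2\leq L$, and so
\begin{equation}\label{eq:var}
\sum_j\sigma_j(v_j)^2\leq\big(\sqrt L+4\sqrt k\big)^2\leq25L .
\end{equation}

Whether or not $i_j=i_{j-1}$, we have
$1/p_j(v_{j-1},v_j)\leq2n_jN(1+i_j-i_{j-1})^4$. The average of the $n_j$ is
at most $2N$. The average of the $1+i_j-i_{j-1}$ is at most $1+L/k\leq2N$.
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:ent}
\prod_j\frac1{p_j(v_{j-1},v_j)}\leq(2N)^{6k}\leq(eN)^{6k}.
\end{equation}

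\emph{Step 3: conclusion.} The sum $X$ is at least its term for the sequence
$(v_j)$ of Step~2. Taking logarithms and using
\eqref{eq:Zbound}--\eqref{eq:ent},
\[
\ip{r_\xi}t\leq kw+\frac{25\lambda L}2+\frac{6k\log(eN)+\log X}\lambda
+\frac2{\sqrt N}\sum_j\norm{g_j}.
\]
The right-hand side does not depend on $t$. Moreover,
$\E\sum_j\norm{g_j}\leq\sum_j\sqrt{\rank P_j}\leq\sqrt{kD}$. We take
expectations and optimize over $\lambda$, to get
\[
\E\max_{t\in T}\ip{r_\xi}t\leq kw+\sqrt{300\,Lk\log(eN)}+2k.
\]
This proves the claim, because $k\leq\sqrt{Lk}$ and $\sqrt{300}+2<20$.
\end{proof}

\begin{lem}[Realizing a set of vectors by an environment]\label{lem:embed}
Let $T\subset\R^n$ be finite and nonempty, and let $\#S\geq n+2$. For every
inner product on $H=\R^S$ and every $\gamma$, there are an isometric
embedding $\R^n\subset H$, a vector $t_0\in H$, a number $b>0$ and an
environment on $S$ whose return vectors $t_\pi$ form the set
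$t_0+b\,\mathrm{conv}(T)$.
\end{lem}

\begin{proof}
Choose an initial state $s_0$, and make all other states absorbing. Let
$\mu$ be the uniform law on these other states. The signed measures on them
with total mass zero form a space of dimension $\#S-2\geq n$. On this space,
the variance of $\int r\,d\nu$ is a positive definite quadratic form in
$\nu$. So we can choose such measures $\nu_1,\dots,\nu_n$ for which the
linear forms $r\mapsto\int r\,d\nu_i$ are orthonormal. They define the
embedding.

Take $T$ as the set of actions. At $s_0$, action $t$ leads to a state with
law $\mu+a\sum_it_i\nu_i$. For small enough $a>0$, these are probability
distributions. The return of action $t$ is
\[
r(s_0)+\frac\gamma{1-\gamma}\int r\,d\mu
+\frac{\gamma a}{1-\gamma}\sum_it_i\int r\,d\nu_i,
\]
which gives the claim with $b=\gamma a/(1-\gamma)$.
\end{proof}

The vector $t_0$ contributes nothing to expected returns, since $\E r=0$.
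The factor $b$ cancels in ratios. We omit both below.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(1) Let $m=\lfloor d/L\rfloor\geq d/(2L)$. Take the tree of depth $L$ with
$2^m$ children per internal node, with $H_v=\R^m$ and
$E_v=\{\pm m^{-1/2}\}^m$. Realize its set $T$ by Lemma~\ref{lem:embed}. Here
\[
w=\sqrt{2m/\pi}\geq\sqrt{d/(\pi L)}.
\]
Starting from the root, measure the $m$ coordinates of $r$ in $H_v$, move to
the child whose edge has the same signs, and repeat. This uses $L$ levels
and $Lm\leq d$ features. The coordinates measured at each level are fresh
standard Gaussians, so $J_{L,d}\geq Lw$. By Proposition~\ref{prop:tree} and
the reduction to orthonormal features,
\[
\frac{J_{k,D}}{J_{L,d}}\leq\frac kL+\frac{20}w\sqrt{\frac{k\log(eD/k)}L}
\leq\frac kL+20\sqrt\pi\,\delta\leq\frac kL+36\,\delta .
\]

(2) After division by $\sqrt{\#S}$, the rewards of the states are
independent standard Gaussians $\ip r{f_s}$, for an orthonormal basis
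$(f_s)$ of $H$. The root and the absorbing state contribute the same term to
every policy. What remains is a tree as above with $L=d$. The edge into a
node $s$ of depth $i$ carries $\gamma^if_s$, and $H_v$ is spanned by the
vectors $f_s$ of the two children of $v$.

The maximum of two independent standard Gaussians has mean $1/\sqrt\pi$, so
$w\leq1/\sqrt\pi$. Since $k\leq d\delta$, Proposition~\ref{prop:tree} gives
$J_{k,D}\leq21\,d\delta$. On the other hand, one can measure the difference
between the rewards of the two children of the current node, and move to the
better one. This uses one feature per level. As $\gamma^d\geq1/2$, it gives
$J_{d,d}\geq d/(2\sqrt\pi)$. Finally, $42\sqrt\pi<75$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
By Theorems~\ref{thm:compress} and~\ref{thm:sharp}, it only remains to show
that the infimum is at most $1$. Apply Lemma~\ref{lem:embed} with
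$T=\{-1,1\}\subset\R$. One feature then determines an optimal policy for
every reward, so $J_{k,D}=J_{L,d}>0$.
\end{proof}

\subsection{The Bandit Case}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
Let $(f_s)$ be the orthonormal basis with $r(s)=\sqrt{\#S}\,\ip r{f_s}$. An
optimal policy for $r_\xi$ moves to a maximizer of $r_\xi$ and stays there.
So, up to a common positive factor, the best return of an orthonormal
representation is $\E\max_sX_s$, where $X_s=\sum_i\xi_i\ip{u_i}{f_s}$.

Let $v_s=\sum_i\ip{u_i}{f_s}^2$. Then $v_s\leq1$ and $\sum_sv_s=d$.
Integrating over $\xi_d,\dots,\xi_1$ in this order gives
$\E e^{\pm\lambda X_s-\lambda^2v_s/2}=1$. Therefore
\[
e^{-\lambda^2/2}\,\E[\cosh(\lambda X_s)-1]
\leq\E\big[e^{-\lambda^2v_s/2}(\cosh(\lambda X_s)-1)\big]
=\E\big[1-e^{-\lambda^2v_s/2}\big]\leq\frac{\lambda^2}2\,\E v_s .
\]
For $\lambda>0$ we have
$e^{\lambda\max_sX_s}\leq2+2\sum_s(\cosh(\lambda X_s)-1)$, so
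\[
\E e^{\lambda\max_sX_s}\leq2+\lambda^2d\,e^{\lambda^2/2}.
\]
With $\lambda=\sqrt{2\log d}$, Jensen's inequality yields
\[
\E\max_sX_s\leq\frac{\log(2+2d^2\log d)}{\sqrt{2\log d}}
=(1+o(1))\sqrt{2\log d}.
\]
Reading the reward at $d$ fixed states and moving to the best one gives the
expected maximum of $d$ independent standard Gaussians. This is also
$(1+o(1))\sqrt{2\log d}$.
\end{proof}

\begin{thebibliography}{HJMR10}

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[BM15]{BM15} M.~Braverman and J.~Mao. Simulating noisy channel
interaction. In \emph{ITCS}, 2015. arXiv:1409.4290.

\bibitem[Bor18]{Bor18} D.~Borsa et al. Universal successor features
approximators. arXiv:1812.07626, 2018.

\bibitem[CTO24]{CTO24} E.~Cetin, A.~Touati, and Y.~Ollivier. Finer
behavioral foundation models via auto-regressive features and advantage
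weighting. arXiv:2412.04368, 2024.

\bibitem[GNS17]{GNS17} A.~Gupta, V.~Nagarajan, and S.~Singla. Adaptivity
gaps for stochastic probing: submodular and XOS functions. In \emph{SODA},
2017. arXiv:1608.00673.

\bibitem[HJMR10]{HJMR10} P.~Harsha, R.~Jain, D.~McAllester, and
J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE
Transactions on Information Theory}, 56(1), 2010.

\bibitem[LY89]{LY89} K.-C.~Li and D.~Ylvisaker. Another look at adaptation
on the average. \emph{Statistics \& Probability Letters}, 1989.

\bibitem[NW93]{NW93} N.~Nisan and A.~Wigderson. Rounds in communication
complexity revisited. \emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem[Oll25a]{Oll25a} Y.~Ollivier. Tackling the zero-shot reinforcement
learning loss directly. arXiv:2502.10792, 2025.

\bibitem[Oll25b]{Oll25b} Y.~Ollivier. Which features are best for successor
features? arXiv:2502.10790, 2025.

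\bibitem[TO21]{TO21} A.~Touati and Y.~Ollivier. Learning one representation
to optimize all rewards. In \emph{NeurIPS}, 2021.

\bibitem[TRO23]{TRO23} A.~Touati, J.~Rapin, and Y.~Ollivier. Does zero-shot
reinforcement learning exist? In \emph{ICLR}, 2023.

\bibitem[TWW88]{TWW88} J.~F.~Traub, G.~W.~Wasilkowski, and
H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press,
1988.

\bibitem[ZJE26]{ZJE26} C.~Zheng, R.~K.~Jayanth, and B.~Eysenbach. Can we
really learn one representation to optimize all rewards? arXiv:2602.11399,
2026.

\end{thebibliography}

\end{document}
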